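# Range constraints, convex hull classes and the width of neural nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single hidden layer step activation nets whose output weights have total magnitude at most $c$, and ask what it costs to require also that their values lie in $[-B,B]$. For every $c>B$ and every input dimension $d\ge2$, the worst case excess squared error of the best net with $m$ units, over the best net of unlimited width, has exact order $m^{-(d+1)/(2d)}$. This is the square root of the bound without the range constraint. It is attained with uniform inputs and responses $\pm B$. As a consequence, least squares with a BIC type penalty has exact rate $((\log n)/n)^{(d+1)/(3d+1)}$, slower than with no penalty. For $c>2B$ there is no dimension-free approximation bound, even when the target belongs to the class.

## 1. Introduction

Risk bounds for penalized least squares balance the size of a model against its accuracy of approximation. Let the data $(X_i,Y_i)_{i=1}^n$ be independent with distribution $P$, where $X\in\mathbb R^d$ and $|Y|\le B_0$. Write $f^*(x)=E[Y|X=x]$, and let $\|\cdot\|$ be the norm of $\mathcal L_2(P_X)$. The network models of Cheang and Barron [6] are

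$$\mathcal F_m=\Big\{f=\sum_{j=1}^m\lambda_j1_{H_j}:\ \sum_{j=1}^m|\lambda_j|\le c,\ \ \|f\|_\infty\le B\Big\},\tag{1}$$

where the $H_j=\{x:a_j\cdot x>b_j\}$ are half-spaces. (The strict inequality $\|f\|_\infty<B$ used there gives the same infima.) Let $\mathcal C$ be the closure of the convex set $\bigcup_m\mathcal F_m$, and let $f_{\mathcal C}$ be the projection of $f^*$ onto $\mathcal C$. The regret of a function and the accuracy of a model are

$$r(f)=\|f-f^*\|^2-\|f_{\mathcal C}-f^*\|^2,\qquad a_m^2(P)=\inf_{f\in\mathcal F_m}r(f).$$

Throughout, $d\ge2$, $B_0\ge B$ and $s=(d+1)/(2d)$.

Earlier bounds treat the case $c\le B$, in which the range constraint in (1) is idle. There $a_m^2\le4c^2/m$ in every dimension and for every target, by Lee *et al* [9], following Jones [8] and Barron [5]. This is the source of the rate $\sqrt{d(\log n)/n}$ in [6]. The stratified sampling of Makovoz [12] improves the order to $m^{-2s}$, and since it is unbiased it applies also to targets outside $\mathcal C$. Siegel and Xu [20] show that this exponent is best possible. Moreover, the error $m^{-s}$ can be achieved in the supremum norm (Matoušek [13], Ma *et al* [11], Siegel [19]). So in fixed dimension the range constraint does no harm when $f^*\in\mathcal C$.

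Here we take $c>B$ and allow any target. An example is the fitting of a conditional probability by a net that must itself be a probability. We show that

$$\sup_P a_m^2(P)\asymp m^{-s}.\tag{2}$$

Thus the constraint squares the number of units needed for a given regret, and even the order $1/m$ is lost. The lower bounds in [19], [20] concern the distance from a function to the model, and in regret they do not exceed order $m^{-2s}$. Lower bounds for sparse mixtures that must meet many inequalities are known for general matrices (Althöfer [2]), but they do not address half-spaces in a fixed dimension.

The reason for (2) is that the projection can be pressed against the ceiling $B$, where the loss is linear in the nonnegative function $B-f$. Section 2 shows that a narrow nonnegative net gains little from a fine random pattern when it must also pay for its own mean. Section 3 constructs a problem in which a wide net gains more. Section 4 treats growing dimension, and section 5 gives the risk of penalized least squares.

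Unless stated otherwise, constants $C$ and those implied by $\asymp$ depend only on $d,c,B,B_0$.

## 2. Empirical Process Bounds for Nonnegative Nets

We use two known facts. In the second, $\mathcal N(\varepsilon,D)$ denotes the covering number of $D$.

**(A)** For any probability measure and $0<\varepsilon\le1$, a family of half-spaces that is $\varepsilon$-separated in $\mathcal L_2$ has at most $C\varepsilon^{-2d}$ members (Haussler [7], in the form of [14, Lemma 5.14]).

**(B)** Suppose $D$ lies in the ball of radius $A$ of a Hilbert space and $\mathcal N(\varepsilon,D)\le(A/\varepsilon)^V$ for $0<\varepsilon\le A$. Then $\log\mathcal N(\varepsilon,\operatorname{conv}D)\le C_V(A/\varepsilon)^{2V/(V+2)}$ (Ball and Pajor [3]; see [21, Theorem 2.6.9]).

Divide $Q=[-\frac12,\frac12]^d$ into $N=K^d$ equal cubes $Q_i$. For $f\in\mathcal F_m$ let $h_i$ be the average of $B-f$ over $Q_i$, and let $\mathcal H\subset[0,2B]^N$ be the set of vectors $h$ so obtained. Say that a set $I$ of indices is *shattered between $u$ and $u+t$* if, for each $J\subset I$, some $h\in\mathcal H$ has $h_i\ge u+t$ on $J$ and $h_i\le u$ on $I\setminus J$.

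**Lemma 1.** If $I$ is shattered between $u$ and $u+t$, then
$$|I|\le C\min\{t^{-1/s},\ m^{1/2}t^{-1/(2s)}\}.$$

**Proof.** Let $k=|I|$. Identify functions with their vectors of averages over $Q_i$, $i\in I$, with norm $(k^{-1}\sum_Ih_i^2)^{1/2}$. This is at most the $\mathcal L_2$ norm for the uniform distribution on $\bigcup_IQ_i$, so (A) applies.

Fix $2^k$ nets that do the shattering. By the Varshamov–Gilbert bound, at least $e^{k/8}$ of them are at mutual distance at least $t/2$. Then (B) with $V=2d$ gives $k\le Ct^{-1/s}$, as in Mendelson [15]. This proves the lemma for $t\ge m^{-s}$. For $t=m^{-s}/L$ with $L\ge1$, it suffices to prove $k\le Cm\log(2L)$.

Put $\delta=m^{-1/(2d)}L^{-2}$. Among the finitely many half-space vectors used by our nets, let $T_j$ be a maximal $2^{-j}\delta$-separated set, $j\ge0$. For such a vector $v$, set $\pi_jv=v$ for large $j$, and recursively let $\pi_jv$ be the point of $T_j$ nearest to $\pi_{j+1}v$, with a fixed rule for ties. Then $v$ is within $2^{1-j}\delta$ of $\pi_jv$, and $\pi_jv$ determines $\pi_0v$. Hence $D=\{\pm(v-\pi_0v)\}$ lies in the ball of radius $2\delta$, and
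$$\mathcal N(\varepsilon,D)\le C\varepsilon^{-2d}\le(C\sqrt\delta/\varepsilon)^{4d},\qquad \varepsilon\le2\delta .$$
By (B) with $V=4d$,
$$\log\mathcal N(t/10,\ c\operatorname{conv}D)\le C(\sqrt\delta/t)^{4d/(2d+1)}=Cm .$$

Each of our nets is the sum of an element of $c\operatorname{conv}D$ and a linear combination of at most $m$ elements of $T_0$. Also $|T_0|\le CmL^{4d}$. So each shattering vector is within $t/10$ of one of at most $(CL^{4d})^m$ affine spaces of dimension at most $m$.

Threshold the nearby point of that space at $u+t/2$. The resulting pattern differs from $J$ in at most $k/25$ places, and a Hamming ball of that radius has at most $2^{k/2}$ points. For $k\ge m$, each affine space yields at most $(ek/m)^m$ patterns, by Sauer's lemma. Therefore $2^{k/2}\le(CL^{4d}k/m)^m$, which gives $k\le Cm\log(2L)$. ∎

The next lemma is the disambiguation argument of Alon *et al* [1]. We include it in order to keep the dependence on $v/N$.

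**Lemma 2.** Suppose no set of more than $v$ indices is shattered between $u$ and $u+t$. Then there is a family $\mathcal S$ of sets, with $\log|\mathcal S|\le Cv^{4/5}N^{1/5}$, such that for each $h\in\mathcal H$ some $S\in\mathcal S$ satisfies
$$\{i:h_i\ge u+t\}\subset S\subset\{i:h_i>u\}.$$

**Proof.** We may assume $v\le N$. Give $h$ the label 1 at $i$ if $h_i\ge u+t$, the label 0 if $h_i\le u$, and no label otherwise. The strength of a subclass of $\mathcal H$ is the number of sets it shatters. It is at least one if the subclass is nonempty.

The two parts of a subclass with labels 0 and 1 at $i$ have total strength at most that of the subclass. Indeed, neither part shatters a set containing $i$, and if both shatter $I$ then the subclass shatters $I\cup\{i\}$.

Given $h$, start from $\mathcal H$ and visit $i=1,\dots,N$. At each index guess the label whose part of the current subclass is stronger, taking 0 in a tie. If $h$ has the opposite label, record $i$, reverse the guess and pass to the corresponding part. Let $S$ be the set of indices where the final guess is 1. It has the required inclusions, and it is determined by the recorded indices.

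Each record at least halves the strength, so there are at most $w=\log_2\sum_{j\le v}\binom Nj$ records. Thus $|\mathcal S|\le\sum_{j\le w}\binom Nj$. The inequality $\log\sum_{j\le x}\binom Nj\le CN(x/N)^{9/10}$, applied twice, finishes the proof. ∎

**Lemma 3.** Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs and let $0<\beta\le1$. Then

$$E\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^N(\sigma_i-\beta)h_i\le C_\beta\,N^{-s}\Big(\frac mN\Big)^{4/5-s}.\tag{3}$$

**Proof.** Let $t_j=(1+\beta/4)^j$ and $\Delta_j=t_{j+1}-t_j$, where $j$ runs over all integers with $t_j\le2B$. Let $\mathcal S_j$ be the family of Lemma 2 for the levels $t_j$ and $t_{j+1}$. Given $h$, take the corresponding sets $S_j$ and put $\tilde h=\sum_j\Delta_j1_{S_j}$.

If $t_l\le h_i<t_{l+1}$ then $\tilde h_i$ is $t_l$ or $t_{l+1}$, and if $h_i=0$ then $\tilde h_i=0$. Hence $|h_i-\tilde h_i|\le\beta\tilde h_i/4$, and so
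$$(\sigma_i-\beta)h_i\le(\sigma_i-\beta/2)\tilde h_i .$$
Since $Ee^{\beta(\sigma_i-\beta/2)}\le1$, Jensen's inequality gives
$$E\max_{S\in\mathcal S_j}\sum_{i\in S}(\sigma_i-\beta/2)\le\beta^{-1}\log|\mathcal S_j| .$$
Put $\tau_j=m^s\Delta_j$. By Lemmas 1 and 2, the left side of (3) is at most
$$\frac C\beta\,m^{-s}\Big(\frac mN\Big)^{4/5}\sum_j\min\big\{\tau_j^{1-4/(5s)},\ \tau_j^{1-2/(5s)}\big\}.$$
As $\frac12<s\le\frac34$, the first exponent is negative and the second is positive. The $\tau_j$ form a geometric progression, so the sum is bounded in terms of $\beta$ and $d$. ∎

**Remark.** The offset complexities of Liang *et al* [10] subtract a quadratic term. In (3) the subtracted term is linear, and it has force only because $h\ge0$. The convergence of the sum at large $\tau_j$ is where $d\ge2$ is needed.

## 3. An Approximation Bound

Call $f=\int1_H\,\nu(dH)$ *admissible* if the signed measure $\nu$ has total variation at most $c$ and $\|f\|_\infty\le B$. We use a third known fact.

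**(C)** For such $f$ there is a net $g$ with $m$ units and $\sum|\lambda_j|\le c$ for which
$$\|f-g\|_\infty\le e_m:=c\min\{C_dm^{-s},\ C_0\sqrt{d/m}\},$$
with $C_0$ an absolute constant (Barron [4], Matoušek [13], Ma *et al* [11]). Both bounds come from $\varepsilon$-approximations of the positive and negative parts of $\nu$ for the sets $\{H:x\in H\}$, $x\in\mathbb R^d$. These sets form a class of VC dimension $d$, so the bounds hold on all of $\mathbb R^d$.

The net $Bg/(B+e_m)$ belongs to $\mathcal F_m$ and is uniformly within $2e_m$ of $f$. Hence admissible functions belong to $\mathcal C$, and

$$a_m^2(P)\le4(B+B_0)e_m\ \text{ for all }P,\qquad a_m^2(P)\le4e_m^2\ \text{ if }f^*\in\mathcal C.\tag{4}$$

For the lower bound we need two constructions. The first presses the fit against the ceiling on $Q$ while the target stays within the range. Split the input as $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$ and put $\ell_a(x)=y-a\cdot z$. Let $\eta$ be a smooth even probability density supported in $\{|a|_1\le1\}$. A *perturbation with slope bound $L$* is a function

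$$q(x)=\int q_a(\ell_a(x))\,\eta(a)\,da,\tag{5}$$

where $q_a(b)$ is smooth in $(a,b)$ and, for $|a|_1\le1$, vanishes when $|b|\ge3$ and satisfies $|q_a'|\le L$.

**Lemma 4.** Let $c>B$. There are a density $\eta$, constants $\delta,\gamma>0$, a function $f_0$ and a bounded, compactly supported function $\rho$ with the following properties.

1. On $Q$, $f_0=B$ and $\rho=-\gamma$. For all small $\theta>0$, $\|f_0+\theta\rho\|_\infty\le B$.
2. For every half-space $H$, $|\int_H\rho|\le1$.
3. If $q$ is a perturbation with slope bound $\delta$ and $\|q\|_\infty\le e\le\delta$, then $f=f_0+q-e$ is admissible and $\int f\rho=c$.

**Proof.** *The function $f_0$.* Choose vectors $a_0,a_1,\dots,a_d$ with $|a_j|_1\le1$, such that $a_1,\dots,a_d$ are affinely independent and the elements of $\mathcal A=\{0,a_0,-a_0,a_1,\dots,a_d\}$ are distinct. The set
$$\Pi=\{x:|\ell_{a_j}(x)|\le2,\ 1\le j\le d\}$$
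is bounded and contains $Q$. Take $R\ge3$ with $|\ell_a|\le R$ on $\Pi$ whenever $|a|_1\le1$. Let $g(b)=\max(-R,\min(b,R))$, and take $\delta>0$ with $4R\delta\le\min\{c-B,\ B/(2d)\}$.

Let $p:\mathbb R\to[0,B/2]$ be continuous and piecewise linear, equal to $B/2$ on $[-1,1]$ and to zero off $[-2,2]$. By inserting oscillations, give it total variation exactly $c-4R\delta$, which is at least $B$. Leave a flat interval between each rising piece and each falling piece.

Choose a unit cube $D\subset\mathbb R^{d-1}$, far out in a generic direction, such that $D\times\mathbb R$ misses $\Pi$ and

$$|(a-a')\cdot z|>2R+4\quad\text{for }z\in D\text{ and distinct }a,a'\in\mathcal A.\tag{6}$$

Then choose $\eta$ with support so small that $|a\cdot z|\le1$ for $a\in\operatorname{supp}\eta$ and $z\in D$. Define
$$f_0=\frac B2+\frac1d\sum_{j=1}^dp(\ell_{a_j})+\delta\Big[\int g(\ell_a)\eta(a)\,da-\frac{g(\ell_{a_0})+g(\ell_{-a_0})}2\Big].$$
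The bracket vanishes on $\Pi$, because $\eta$ is even, and its magnitude is at most $2R$ everywhere. Hence $f_0=B$ on $Q$, $f_0\le B$ on $\Pi$, and $f_0\le B-B/(4d)$ off $\Pi$. For $f$ as in property 3,
$$0\le B/2-2R\delta-2\delta\le f\le f_0\le B .$$

*Admissibility.* Each profile $\varphi$ among $p$, $g$, $q_a$ satisfies $\varphi(t)=\int\varphi'(b)(1_{\{t>b\}}-\frac12)\,db$. Therefore

$$f=\frac B2-e+F,\qquad F=\int\Big(1_H-\frac12\Big)\nu(dH),\tag{7}$$

for a signed measure $\nu$ on the half-spaces $\{\ell_a>b\}$. The profile $\delta g+q_a$ is nondecreasing with total rise $2R\delta$. So $\nu$ has total variation $(c-4R\delta)+2R\delta+2R\delta=c$.

Reversing a half-space changes the sign of $1_H-\frac12$ except on its boundary, and each $x$ lies on a $|\nu|$-null set of boundaries. We may thus make all the weights in $F$ positive, or all negative. It follows that $F+c/2$ and $F-c/2$ are mixtures of indicators with total variation at most $c$. Since $|B/2-e|\le c/2$, the function $f$ is a convex combination of these two, and is admissible.

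*The function $\rho$.* Let $\chi:\mathbb R\to[-1,1]$ be Lipschitz, supported in $[-3,3]$, and equal to the sign of $p'$ wherever $p'\ne0$. Let $\chi_0:\mathbb R\to[0,1]$ be Lipschitz, supported in $[-R-2,R+2]$, and equal to one on $[-R-1,R+1]$. On $D\times\mathbb R$ put
$$\Psi=\sum_{j=1}^d\chi(\ell_{a_j})+\chi_0(y)-\chi_0(\ell_{a_0})-\chi_0(\ell_{-a_0}).$$
By (6) the terms have disjoint supports, so $|\Psi|\le1$. Also $\Psi=0$ when $|y|$ exceeds some constant $T$.

Let $\rho_1=-1_D(z)\,\partial_y\Psi$. Its integral along each vertical line is zero, and
$$\int_{\{\ell_a>b\}}\rho_1=\int_D\Psi(z,\,a\cdot z+b)\,dz .$$
Thus $|\int_H\rho_1|\le1$ for every half-space. For the half-spaces in (7), $\int_H\rho_1$ equals the sign of the weight.

Let $D_0=[-\frac12,\frac12]^{d-1}$. Let $\omega$ be the affine function such that $\int_D\omega l=\int_{D_0}l$ for every affine function $l$. Put
$$\rho_2=\big(\omega(z)1_D(z)-1_{D_0}(z)\big)1_{\{|y|\le T'\}} .$$
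Then $\int\rho_2=0$. Moreover $\int_H\rho_2=0$ whenever the boundary $y=a\cdot z+b$ of $H$ stays within $|y|\le T'$ over $D\cup D_0$, because the length of the vertical section is then affine in $z$.

If $|\int_H\rho_1|>\frac12$, the boundary of $H$ is not vertical, and $|a\cdot z+b|\le T$ on at least half of $D$. This bounds $a$ and $b$. So for a large enough $T'\ge1$, every such $H$ has $\int_H\rho_2=0$.

Set $\rho=\rho_1+\gamma\rho_2$ with $\gamma=1/(2\int|\rho_2|)$. Property 2 follows. For the half-spaces in (7), $\int_H\rho$ is still the sign of the weight, and $\int\rho=0$. Hence $\int f\rho=c$. Finally $\rho=-\gamma$ on $Q$, and $\rho$ is positive only on $D\times\mathbb R$, where $f_0\le B-B/(4d)$. Together with $0\le f_0\le B$, this gives property 1. ∎

The second construction lets a wide net follow a random pattern. Given signs $\sigma_i$, write $\sigma$ for the function equal to $\sigma_i$ on $Q_i$.

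**Lemma 5.** For each $\eta$ there is a constant $L\ge1$ with the following property. For every $N=K^d$ one can define jointly independent uniform signs $\sigma_i$ and a random perturbation $q$ with slope bound $L$, such that
$$\|q\|_\infty\le LN^{-s},\qquad E\int_Q\sigma q\ge\tfrac12N^{-s}.$$

**Proof.** Constants here may depend on $\eta$. Let $G$ be smooth, supported in $[-2,2]$ and equal to $t^d/d!$ on $[-1,1]$. Put $\varphi=G^{(d)}$ and $\psi(x)=\int\varphi(\ell_a(x))\eta(a)\,da$. Then $\psi=1$ on $Q$.

For large $z$, integrate by parts $d$ times in the coordinate of $a$ corresponding to the largest coordinate of $z$. This gives a factor of magnitude $|z|_\infty^{-d}$, and the remaining integrand vanishes outside an interval of length $4/|z|_\infty$ in that coordinate. Also $\psi=0$ when $|y|>2+|z|_\infty$. Therefore

$$|\psi(x)|\le C(1+|x|)^{-d-1}.\tag{8}$$

Let $x_i=(z_i,y_i)$ be the center of $Q_i$, and let $\epsilon=N^{-s}=K^{-(d+1)/2}$. For $\xi\in\mathbb R^N$ define
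$$q_a^\xi(b)=\epsilon\sum_i\xi_i\,\varphi\big(K(b-y_i+a\cdot z_i)\big).$$
For $|a|_1\le1$ this vanishes when $|b|\ge3$. The corresponding function (5) is $q^\xi(x)=\epsilon\sum_i\xi_i\psi(K(x-x_i))$. By (8),

$$\|q^\xi\|_\infty\le C\epsilon|\xi|_\infty,\qquad \int|q^\xi|\le C\epsilon N^{-1/2}|\xi|_2.\tag{9}$$

Let $\zeta$ be a standard Gaussian vector and let $w(a,b)=\partial_bq_a^\zeta(b)$. At any $(a,b)$ at most $5K^{d-1}$ terms contribute. So each partial derivative of $w$ of order $j$ has variance at most $C_j\epsilon^2K^{2+2j}K^{d-1}=C_jK^{2j}$. Cover $[-1,1]^{d-1}\times[-3,3]$ by $CN$ boxes of side $1/K$. The Sobolev inequality, rescaled to a box, gives $E\sup_{\rm box}w^2\le C$.

Each of the events $\{\sup_{\rm box}|w|\le L_0\}$ and $\{|\zeta_i|\le L_0\}$ defines a closed symmetric convex subset of $\mathbb R^N$ with probability at least $1-C/L_0^2$. By the Gaussian correlation inequality (Royen [18]), the probability of their intersection $\mathcal K$ is at least the product of their probabilities. For large $L_0$ it is therefore at least $\exp(-CN/L_0^2)$.

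Following the rounding device of Rothvoss [17], let $\xi$ be the point of $\mathcal K$ nearest to $\zeta$. The distance to $\mathcal K$ is 1-Lipschitz, so Gaussian concentration gives
$$\Pr(\zeta\in\mathcal K)\le\exp\big(-\tfrac12(E|\zeta-\xi|_2)^2\big).$$
Hence $E|\zeta-\xi|_2\le C\sqrt N/L_0$.

Take $\sigma_i=\operatorname{sign}\zeta_i$ and $q=q^\xi$. Since $\psi=1$ on $Q$, we have $E\int_Q\sigma q^\zeta=\epsilon\sqrt{2/\pi}$. By (9),
$$E\int_Q\sigma q\ge\epsilon\big(\sqrt{2/\pi}-C/L_0\big)\ge\epsilon/2$$
for large $L_0$. The slope bound and the uniform bound follow from $\xi\in\mathcal K$ and (9). ∎

**Theorem 1.** Let $c>B$ and $d\ge2$. For every $m\ge1$,
$$C^{-1}m^{-(d+1)/(2d)}\le\sup_Pa_m^2(P)\le Cm^{-(d+1)/(2d)} .$$
The lower bound holds with $X$ uniform on the unit cube and $Y\in\{-B,B\}$.

**Proof.** The upper bound is (4). For the lower bound take the objects of Lemmas 4 and 5. Let $X$ be uniform on a fixed cube $\Omega$ containing the support of $\rho$. An affine change of variables, which preserves the models, turns $\Omega$ into the unit cube. Put $\beta=1/(8L)$, $\epsilon=N^{-s}$ and
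$$f^*=f_0+\theta\rho+\frac{\theta\gamma}2(\sigma+\beta)1_Q .$$
On $Q$ we have $B-2\theta\gamma\le f^*\le B$. So by property 1 we can fix $\theta>0$, independent of $N$ and $\sigma$, with $|f^*|\le B$ everywhere. Let $Y=\pm B$ have conditional mean $f^*$, and call the resulting distribution $P_\sigma$.

Property 3 with $q=0$ and $e=0$ gives $\int f_0\rho=c$. Expanding the square, we find

$$\begin{aligned}U(f)&:=\int_\Omega(f-f^*)^2-\int_\Omega(f_0-f^*)^2\\&=\int_\Omega(f-f_0)^2+2\theta\Big(c-\int f\rho\Big)+\theta\gamma\int_Q(B-f)(\sigma+\beta).\end{aligned}\tag{10}$$

For $f\in\mathcal F_m$ the first two terms are nonnegative, the second by property 2. Lemma 3, applied to the signs $-\sigma_i$, then gives
$$E\inf_{f\in\mathcal F_m}U(f)\ge-C\epsilon\,(m/N)^{4/5-s}.$$

Now consider $f_1=f_0+\delta q/L-\delta\epsilon$. By property 3 it belongs to $\mathcal C$ and makes the second term of (10) zero. Also $0\le f_0-f_1\le2\delta\epsilon$. Hence
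$$EU(f_1)\le C\epsilon^2+\theta\gamma\Big(-\frac{\delta\epsilon}{2L}+2\beta\delta\epsilon\Big)=C\epsilon^2-\frac{\theta\gamma\delta}{4L}\,\epsilon .$$
Since $|\Omega|\,a_m^2(P_\sigma)\ge\inf_{\mathcal F_m}U-U(f_1)$, it follows that
$$|\Omega|\,E\,a_m^2(P_\sigma)\ge\epsilon\Big[\frac{\theta\gamma\delta}{4L}-C\Big(\frac mN\Big)^{4/5-s}-C\epsilon\Big].$$
Here $4/5-s\ge1/20$. Take $K=\lceil Am^{1/d}\rceil$ with $A$ a large constant. The bracket is then bounded below by a positive constant, and $\epsilon\asymp m^{-s}$. Some choice of signs does at least as well as the average. ∎

**Remark.** The narrow nets were required only to satisfy $f\le B$ almost everywhere on $Q$, while $f_1$ obeys the constraint on all of $\mathbb R^d$. So the theorem also holds if the range is constrained only on the support of $X$. As usual for worst case bounds, the unfavorable distribution depends on $m$.

## 4. Dependence on the Dimension

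The bound $4c^2/m$ does not involve $d$, whereas both bounds in (4) call for a width proportional to $d$. This is necessary, even with no noise and with the target in $\mathcal C$.

**Theorem 2.** Let $c>2B$. There is a constant $\alpha>0$, depending only on $c$ and $B$, such that for every $d\ge2$ some distribution with $Y=f^*(X)$ and $f^*\in\mathcal C$ has $a_m^2(P)\ge\alpha$ for all $m\le d$.

**Proof.** Fix an integer $L\ge4$ with $c\sqrt{2\log(2eL)/L}\le B$. Take $M=Ld$ half-spaces $H_j$ whose boundaries are in general position. They determine at most $(eL)^d$ membership patterns. By the maximal inequality for sums of random signs, there are signs $\epsilon_j$ for which
$$f^*=\frac cM\sum_{j=1}^M\epsilon_j1_{H_j}$$
has $\|f^*\|_\infty\le(c/M)\sqrt{2M\log(2(eL)^d)}\le B$. Thus $f^*\in\mathcal F_M$.

Each set $J$ of $d$ indices determines a vertex $v_J$ of the arrangement. We claim that a hyperplane $G$, other than the $M$ given ones, contains at most a fraction $2/(3L)$ of the vertices. Through each vertex pass $d$ lines of the arrangement, and any $d-1$ of them span one of the given hyperplanes. So each vertex on $G$ lies on at least two lines not contained in $G$. Each such line meets $G$ only once. The number of vertices on $G$ is therefore at most
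$$\frac12\binom M{d-1}\le\frac1{2(L-1)}\binom Md\le\frac2{3L}\binom Md .$$

Choose short vectors $u_J$ such that the segment from $v_J-u_J$ to $v_J+u_J$ misses the boundaries with $j\notin J$, and crosses those with $j\in J$ transversally in the direction of increasing $\epsilon_j1_{H_j}$. For small $\tau>0$ let $X$ be uniform on the points $v_J\pm\tau u_J$, and put
$$\Lambda(f)=L\binom Md^{-1}\sum_J\big[f(v_J+\tau u_J)-f(v_J-\tau u_J)\big].$$
Then $\Lambda(f^*)=c$ and $|\Lambda(f)|\le2L\|f\|$.

If $|\Lambda(1_H)|>2/3$, the boundary of $H$ passes within $O(\tau)$ of more than a fraction $2/(3L)$ of the vertices. By compactness and the claim, as $\tau\to0$ all such $H$ become arbitrarily close, in unit normal and offset, to some $H_j$ or its reverse.

Fix $\tau$ sufficiently small. Then such an $H$ separates only pairs with $j\in J$, and does so in the same direction as the nearby $H_j$ or its reverse. Consequently $|\Lambda(1_H)|\le1$, and

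$$1_H(v_J+u_J)-1_H(v_J-u_J)=\operatorname{sign}\Lambda(1_H)\quad\text{for every }J\ni j.\tag{11}$$

Let $f\in\mathcal F_d$. Call a unit $\lambda1_H$ of $f$ efficient if $\operatorname{sign}(\lambda)\Lambda(1_H)>2/3$. Let $W$ and $W'$ be the sums of $|\lambda|$ over the efficient units and over the others. The indices $j$ attached to the efficient units are contained in a single set $J$. By (11),
$$W-W'\le f(v_J+u_J)-f(v_J-u_J)\le2B .$$
Since also $W+W'\le c$, we get $\Lambda(f)\le W+\frac23W'\le\frac56c+\frac13B$. Therefore $\|f-f^*\|\ge(c-2B)/(12L)$. ∎

## 5. Application to Penalized Least Squares

Let $L_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2$. For each $m$, let $\hat f_m$ minimize $L_n$ over $\mathcal F_m$ to within $1/n$. Let $\hat f=\hat f_{\hat m}$, where $\hat m$ minimizes $L_n(\hat f_m)+\operatorname{pen}_n(m)/n$.

**Theorem 3.** Let $c>B$ and $d\ge2$. Suppose that $\kappa_nm\le\operatorname{pen}_n(m)\le A\kappa_nm$ for all $m\ge1$, where $1\le\kappa_n\le n$. Then, with constants that may depend also on $A$,

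$$\sup_P\Big\{E\|\hat f-f^*\|^2-\|f_{\mathcal C}-f^*\|^2\Big\}\asymp\Big(\frac{\kappa_n}n\Big)^{(d+1)/(3d+1)}.\tag{12}$$

For some distribution with uniform inputs and responses $\pm B$, the lower bound on the regret holds for every sample.

**Proof.** Let $\epsilon_n=(\kappa_n/n)^{s/(1+s)}$, which is the right side of (12), and let $m_n=\lceil(n/\kappa_n)^{1/(1+s)}\rceil$. Write $\mathcal F=\bigcup_m\mathcal F_m$. Applying (4) to the empirical distribution gives $L_n(\hat f_m)-\inf_{\mathcal F}L_n\le Cm^{-s}+1/n$. Comparing $\hat m$ with $m_n$, we obtain for every sample

$$L_n(\hat f)-\inf_{\mathcal F}L_n+\frac{\kappa_n\hat m}n\le C\epsilon_n.\tag{13}$$

In particular $\hat m\le\bar m:=\lceil Cm_n\rceil$. For the distribution that Theorem 1 supplies at width $\bar m$, we therefore have $r(\hat f)\ge a^2_{\bar m}(P)\ge\epsilon_n/C$.

For the upper bound, symmetrization, contraction and the Rademacher bound for VC classes (see [21]) give

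$$E\sup_{f\in\mathcal F}\big|L_n(f)-E(Y-f(X))^2\big|\le Cn^{-1/2}.\tag{14}$$

By (13) and (14), $Er(\hat f)\le C\epsilon_n+Cn^{-1/2}$. Finally $n^{-1/2}\le\epsilon_n$, because $(d+1)/(3d+1)\le3/7$. ∎

**Remark.** The penalty of [6] has $\kappa_n\asymp\log n$, and a penalty of Akaike's type has $\kappa_n\asymp1$. The analysis in [6] assumes that the whole convex hull of the units is bounded by $B$, which is the case $c\le B$. Theorem 3 shows that its regret bound of order $\sqrt{d(\log n)/n}$ for penalized least squares extends to no $c>B$ when $d\ge2$. The exponent falls to $3/7$ in the plane and tends to $1/3$ as $d$ grows. Our lower bound is for the regret. It does not decide whether $\|\hat f-f_{\mathcal C}\|^2$, which can be smaller, converges faster.

**Remark.** The loss comes from limiting the width. By (14), unpenalized least squares over $\mathcal F$ has regret $O(n^{-1/2})$. The bounds of Mendelson [16] for convex classes, with (A) and (B), improve this to $n^{-(d+1)/(2d+1)}$. By Theorem 1, an estimator with values in $\mathcal F_m$ can attain that rate uniformly only if $m$ is at least of order $n^{2d/(2d+1)}$. When $|Y|\le B$, one can instead fit a narrow net without the range constraint and clip its output to $[-B,B]$. Clipping never increases the loss, so a single output nonlinearity recovers the unconstrained rates.
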